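# Locating Sources at No More Than Optimal Cost with Constant Congestion in Undirected Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Source location in an undirected network is solved by a greedy algorithm when all vertices have the same cost, but it is as hard to approximate as set cover when the costs differ. We ask how much extra capacity removes this difficulty, and show that a constant factor suffices. For integer data and any fixed $\varepsilon>0$, we find in polynomial time a source set that costs no more than the optimum and can send each vertex at least a $1/(3+\varepsilon)$ fraction of its demand. More generally, let an explicit list of demand scenarios be given, in each of which many vertices draw flow at once. We find one source set that costs no more than the optimum and serves every scenario when the capacities are multiplied by 13, however long the list is. For $0<\varepsilon\le2$, a capacity factor of $1+\varepsilon$ is attained at $4.1/\varepsilon$ times the optimal cost. All three results come from one rounding algorithm, which never reads the demands.

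## 1. Introduction

Consider an undirected graph $G=(V,E)$ on $n$ vertices, with positive integer capacities $u$ on the edges and nonnegative integer costs $c$ on the vertices. We take $G$ to be connected, since components can be treated separately. For $X\subseteq V$, let $\kappa(X)$ be the total capacity of the edges with exactly one end in $X$. For a vector $w$ on $V$, put $w(X)=\sum_{v\in X}w(v)$.

A *scenario* is a vector $d:V\to\mathbf Z_+$. A set $S\subseteq V$ *serves $d$ with congestion $\gamma$* if a flow from $S$, within the capacities $\gamma u$, delivers $d(v)$ units to all vertices $v$ at once. Supplies at the vertices of $S$ are unlimited. By the max-flow min-cut theorem, this means

$$d(X)\le\gamma\,\kappa(X)\qquad(X\subseteq V-S).\tag{1.1}$$

When $\gamma=1$ we just say that $S$ *serves* $d$. For an explicitly given list $\mathcal D$ of scenarios, we study the problem

$$\begin{array}{ll}\text{Minimize}&c(S)\\ \text{subject to}&S\subseteq V\text{ serves every }d\in\mathcal D.\end{array}\tag{1.2}$$

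Its optimal value is denoted by OPT. A scenario is *single-sink* if it is positive at no more than one vertex. The problem SOURCE LOCATION is the case with one single-sink scenario for each vertex. It requires $\lambda(S,v)\ge q(v)$ for all $v$, where $q(v)$ is the demand of $v$ and $\lambda(S,v)$ is the maximum flow value from $S$ to $v$.

Tamura et al. [13] solved SOURCE LOCATION with constant costs by deleting vertices greedily in order of demand. Arata, Iwata, Makino and Fujishige [3] explained this algorithm by linear programming duality and made it faster. They also solved the case of constant demands and proved the general case NP-hard. Sakashita, Makino and Fujishige [12] gave a $(1+\ln D)$-approximation, where $D$ is the sum of all demands, and a logarithmic hardness bound. Kortsarz and Nutov [11] obtained a ratio that depends only on the largest demand. The ratio $1+\ln D$ extends to (1.2) by Wolsey's theorem on submodular cover [14].

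The closest earlier work is that of Andreev et al. [2] on *simultaneous source location*, which is (1.2) with one scenario and constant costs. By replacing the network with a tree, they found at most OPT sources with congestion $O(\log^2n\log\log n)$. Fast and dynamic bicriteria algorithms for that problem appear in [9]. Trees are also used in [10] for graph label selection, its version with uniform demands. Bicriteria algorithms for the related density deletion problem are given in [5].

We ask whether the optimal cost, which the greedy algorithm attains for constant costs, can be attained for *arbitrary* costs at the price of a constant congestion. We show that it can. Congestion $3+\varepsilon$ suffices for SOURCE LOCATION, and congestion 13 suffices for any list of scenarios. We also obtain congestion $1+\varepsilon$ at cost $(4.1/\varepsilon)\mathrm{OPT}$, for $0<\varepsilon\le2$. Throughout, OPT refers to the original capacities, and the algorithms are deterministic and run in polynomial time. Table 1 compares the bounds, with the new ones in bold.

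**Table 1: Polynomial-time guarantees for problem (1.2)**

| Scenarios | Costs | Cost / OPT | Congestion | Source |
|---|---|---|---|---|
| single-sink | constant | $1$ | $1$ | [3, 13] |
| single-sink | arbitrary | $1+\ln D$ | $1$ | [12] |
| single-sink | arbitrary | $\mathbf 1$ | $\boldsymbol{3+\varepsilon}$ | **Theorem 4.2** |
| one | constant | $1$ | $O(\log^2n\log\log n)$ | [2] |
| any list | arbitrary | $1+\ln D$ | $1$ | via [14] |
| any list | arbitrary | $\mathbf 1$ | $\mathbf{13}$ | **Theorem 5.3** |
| any list | arbitrary | $\boldsymbol{4.1/\varepsilon}$ | $\boldsymbol{1+\varepsilon}$ | **Theorem 5.5** |

The results depend on the network being undirected. In a directed network, reachability alone encodes set cover, and extra capacity is of no use.

Our method turns a fractional solution $x$ into a single artificial demand vector and runs greedy deletion on that vector. The resulting set costs at most $c\cdot x$. It serves, with constant congestion, every scenario for which $x$ is fractionally feasible.

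Section 2 sets up the relaxation, and Section 3 describes the rounding algorithm. Sections 4 and 5 bound its congestion for single-sink and for arbitrary scenarios. Section 6 gives hardness results and integrality gaps.

## 2. Integer Programming Formulation

The relaxation in [3] asks for $x(X)\ge1$ whenever the demand of $X$ exceeds $\kappa(X)$. This is too weak for our purpose. Take a star with $2k$ leaves of unit cost and edges of unit capacity, whose center has demand and cost $k\ge2$. Putting $1/(k+1)$ on each leaf is feasible and costs less than 2, while every set of cost less than 2 needs congestion at least $k$. We therefore use the submodular cover inequalities of Wolsey [14].

For a scenario $d$, define

$$f(X)=d(X)-\kappa(X),\qquad h(X)=\max_{Y\subseteq X}f(Y),\qquad g_X(v)=h(X)-h(X-v)\quad(v\in X).$$

The scenario will always be clear from the context. The function $h$ is nonnegative and nondecreasing, so $0\le g_X(v)\le h(X)$. For any rational vector $w$, the maximum of $w(Y)-\kappa(Y)$ over $Y\subseteq X$ is found by one minimum cut computation. In particular, we can evaluate $h$, test (1.1), and find a set that violates (1.1) if there is one.

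**Lemma 2.1** (cf. [14])**:** *A set $S$ serves $d$ if and only if its characteristic vector satisfies*

$$\sum_{v\in X}g_X(v)\,x_v\ \ge\ h(X)\qquad(X\subseteq V).\tag{2.1}$$

**Proof.** Since $\kappa$ is submodular, $f$ is supermodular. If $Y$ and $Y'$ attain $h(X)$ and $h(X')$, then

$$h(X)+h(X')\le f(Y\cap Y')+f(Y\cup Y')\le h(X\cap X')+h(X\cup X').$$

Thus $h$ is supermodular too. Now $S$ serves $d$ if and only if $h(V-S)=0$. In that case, removing the vertices of $S\cap X$ from $X$ one at a time brings $h$ down to 0. By supermodularity, the removal of $v$ lowers $h$ by at most $g_X(v)$, which gives (2.1). Conversely, (2.1) for $X=V-S$ gives $h(V-S)=0$. □

Given $x$ and a set $X$ with $h(X)>0$, write

$$\sigma(X)=\sum_{v\in X}\frac{g_X(v)}{h(X)}\,x_v .$$

We call $X$ *violated* if $h(X)>0$ and $\sigma(X)<1$. We do not need to separate (2.1) exactly. Following Carr et al. [4], we look for a violated set only when rounding fails.

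**Lemma 2.2:** *Suppose that a polynomial-time procedure, given a rational $x\in[0,1]^V$ with $x(V)\ge1$, returns one of the following:*

*(i) a set $S$ with $c(S)\le\alpha\,c\cdot x$ that serves every $d\in\mathcal D$ with congestion $\gamma$;*

*(ii) a scenario $d\in\mathcal D$ and a set violated for $d$.*

*Then a set of cost at most $\alpha\,\mathrm{OPT}$ that serves every $d\in\mathcal D$ with congestion $\gamma$ can be found in polynomial time.*

**Proof.** If all scenarios are zero, return $\emptyset$. Otherwise every feasible set is nonempty. For an integer $B$, let $P_B$ consist of the points $x\in[0,1]^V$ that satisfy $x(V)\ge1$, $c\cdot x\le B$, and (2.1) for all $d\in\mathcal D$. By Lemma 2.1, $P_B\ne\emptyset$ whenever $B\ge\mathrm{OPT}$.

The defining inequalities have polynomial encoding length. The ellipsoid method [8, Chapter 6] therefore queries polynomially many rational points of polynomial size, and it certifies $P_B=\emptyset$ if every query is answered by a violated defining inequality. At each query we first check the constraints other than (2.1) and then call the procedure, stopping if (i) occurs. We obtain either a set of cost at most $\alpha B$ with congestion $\gamma$, or a proof that $B<\mathrm{OPT}$.

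The first outcome occurs for $B=c(V)$ and the second for $B=-1$. Bisection finds an integer $B$ with the first outcome at $B$ and the second at $B-1$. Then $B\le\mathrm{OPT}$. □

## 3. The Rounding Algorithm

Fix a rational $x\in[0,1]^V$ with $x(V)\ge1$, and let $N=\{v\mid x_v<1\}$. The vertices outside $N$ will always be sources. Each $v\in N$ receives a *level* $a_v>0$, and the levels determine an artificial demand vector

$$b_v=x_va_v\quad(v\in N),\qquad b_v=0\quad(v\notin N).$$

One may think of $a_v$ as an estimate of the flow that a source at $v$ could supply. We use the word "serves" for the rational vector $b$ in the sense of (1.1).

### 3.1. Greedy Deletion

The following is the deletion scheme of [3, 13], applied to $b$ and run in a different order.

**Algorithm DELETE**

**Step 0:** Number $N$ as $v_1,\dots,v_r$ so that the ratios $\pi_j=c(v_j)/a_{v_j}$ are nonincreasing. Put $S:=V$.

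**Step 1:** For $j=1,\dots,r$, do the following. If $S-v_j$ serves $b$, put $S:=S-v_j$. Otherwise record a set $W_{v_j}\subseteq V-(S-v_j)$ with $b(W_{v_j})>\kappa(W_{v_j})$.

**Step 2:** Output $S$. □

The current set always serves $b$, so a recorded set $W_{v_j}$ contains $v_j$. Its other vertices were deleted earlier. Hence the output satisfies

$$W_{v_j}\cap S=\{v_j\},\qquad W_{v_j}\subseteq\{v_1,\dots,v_j\}\qquad(v_j\in S\cap N).\tag{3.1}$$

In the setting of [3], the corresponding sets can be chosen pairwise disjoint, and they form an optimal dual solution. Here they may overlap, and the next lemma takes the place of disjointness. For $s\in A\subseteq S\cap N$, put

$$U(A)=\bigcup_{t\in A}W_t,\qquad Z_s(A)=W_s-U(A-s).$$

By (3.1), $s\in Z_s(A)\subseteq N$.

**Lemma 3.1:** *Every $A\subseteq S\cap N$ satisfies*

$$\sum_{s\in A}\Big(b(Z_s(A))+\kappa(Z_s(A))\Big)\le2\,b(U(A)).$$

**Proof.** Write $Z_s=Z_s(A)$. Let $L_i$ be the set of vertices that lie in at least $i$ of the sets $W_s$, $s\in A$. We first show that

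$$\sum_{s\in A}\kappa(W_s)\ \ge\ \sum_{s\in A}\kappa(Z_s)+\sum_{i\ge3}\kappa(L_i).\tag{3.2}$$

Consider an edge. Let $P,P'\subseteq A$ index the sets $W_s$ that contain its two ends, with $p=|P|\ge p'=|P'|$. If $P=P'$, the edge is counted on neither side. Otherwise it is counted $|P\triangle P'|$ times on the left and

$$[p=1]+[p'=1]+\max(p,2)-\max(p',2)$$

times on the right, where a bracket is 1 if its condition holds and 0 if not. If $p=p'=1$, both counts are 2. In every other case the right count is at most $p-p'\le|P\triangle P'|$. This proves (3.2).

For $i\ge2$, the set $L_i$ misses $S$ by (3.1), so $\kappa(L_i)\ge b(L_i)$. Moreover,

$$\sum_s\kappa(W_s)\le\sum_sb(W_s)=\sum_{i\ge1}b(L_i).$$

Hence (3.2) gives $\sum_s\kappa(Z_s)\le b(L_1)+b(L_2)$. Adding $\sum_sb(Z_s)=b(L_1)-b(L_2)$ completes the proof, since $L_1=U(A)$. □

A pair $(s,Z)$ with $s\in Z\subseteq N$ is called *reducing* if

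$$b(Z)<a_s\qquad\text{and}\qquad b(Z)+\kappa(Z)<2a_s.\tag{3.3}$$

**Lemma 3.2:** *If the output of* DELETE *has $c(S)>c\cdot x$, then a reducing pair can be found in polynomial time.*

**Proof.** Put $N_j=\{v_1,\dots,v_j\}$ and $\pi_{r+1}=0$. The vertices outside $N$ contribute equally to $c(S)$ and to $c\cdot x$. Summation by parts therefore gives

$$c(S)-c\cdot x=\sum_{j=1}^r(\pi_j-\pi_{j+1})\big(a(S\cap N_j)-b(N_j)\big).$$

So $a(S\cap N_j)>b(N_j)$ for some $j$. By (3.1), the set $A=S\cap N_j$ satisfies $a(A)>b(U(A))$.

Remove elements from $A$ one at a time as long as this inequality is preserved. The final set $A$ is nonempty, and each $s\in A$ satisfies

$$a(A)-a_s\le b(U(A-s))=b(U(A))-b(Z_s(A)).$$

Thus $b(Z_s(A))<a_s$ for every $s\in A$. By Lemma 3.1 and $b(U(A))<a(A)$, some $s\in A$ also has $b(Z_s(A))+\kappa(Z_s(A))<2a_s$. □

### 3.2. Choosing the Levels

Let $\mu=1+1/k$ for a positive integer $k$, and let $\Gamma=1+\sum_{e\in E}u(e)$. We start with high levels and lower one of them whenever DELETE is too expensive. For each $v\in N$ we store a set $I_v$ that justifies its current level. We also keep a linear order $\prec$ on $N$ along which the levels are nondecreasing.

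**Algorithm ROUND**

**Input:** The network, the costs, the vector $x$, and $\mu$.

**Step 0:** Put $a_v:=\Gamma$ and $I_v:=\{v\}$ for all $v\in N$. Choose $\prec$ arbitrarily.

**Step 1:** Run DELETE with the current levels. If its output has $c(S)\le c\cdot x$, output $S$ and halt.

**Step 2:** Find a reducing pair $(s,Z)$. Put $a_s:=a_s/\mu$ and $I_s:=Z$, and update $b_s$. Move $s$ in the order so that it follows all other vertices of level at most $a_s$ and precedes all vertices of larger level. Go to Step 1. □

For $Y\subseteq N$, write $Y_{\prec v}=\{w\in Y\mid w\prec v\}$ and $Y_{\succeq v}=Y-Y_{\prec v}$. Since the levels are nondecreasing along $\prec$,

$$x(Y_{\succeq v})\le b(Y_{\succeq v})/a_v.\tag{3.4}$$

**Lemma 3.3:** ROUND *halts in time polynomial in $k$ and the input size. Its output satisfies $c(S)\le c\cdot x$, $V-S\subseteq N$, and*

$$b(X)\le\kappa(X)\qquad(X\subseteq V-S).\tag{3.5}$$

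*Moreover, every $v\in N$ satisfies $v\in I_v\subseteq N$ and*

$$b(I_v)+\kappa(I_v)\le2\mu a_v,\tag{3.6}$$

$$x\big((I_v)_{\succeq v}\big)+\frac{b\big((I_v)_{\prec v}\big)}{\mu a_v}<1.\tag{3.7}$$

**Proof.** We show that (3.6) and (3.7) hold throughout. They hold after Step 0, because $x_v<1$ and $\kappa(\{v\})\le\Gamma$.

Consider an execution of Step 2, and first let $v\ne s$. The left side of (3.6) cannot increase. In (3.7), only the contribution of $s$ can change. If $s\prec v$ before the step, this remains true, and $b_s$ does not increase. If $s\succ v$ before the step, its contribution $x_s$ either stays the same or becomes $x_sa_s/(\mu a_v)$ with $a_s\le a_v$. So (3.7) is preserved.

Now let $v=s$, and denote the values before the step by $a'$ and $b'$, so that $a'_s=\mu a_s$. The second inequality of (3.3) gives (3.6). All levels have the form $\Gamma\mu^{-i}$. Hence every $w\succeq s$ in the new order has $a'_w\ge a'_s$, and so $x_w\le b'_w/a'_s$. The left side of (3.7) is therefore at most $b'(Z)/a'_s$, which is less than 1 by (3.3).

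Next we show that all levels stay above $1/(2\mu)$. If the reducing pair has $Z\ne V$, then $\kappa(Z)\ge1$ because $G$ is connected, and (3.3) gives $a'_s>1/2$. If $Z=V$, then $x(V)\ge1$ gives $\min_wa'_w\le b'(V)<a'_s$, so the step does not lower the minimum level.

Each vertex is thus lowered at most $1+\log_\mu(2\Gamma)$ times, and all numbers have polynomial encoding length. The assertions about $S$ follow from Step 1 and the description of DELETE. □

In Sections 4 and 5, the symbols $S$, $a$, $b$, $I_v$ and $\prec$ refer to the final state of ROUND. None of them depends on the scenarios.

## 4. The Single-Sink Case

We now show that a single-sink scenario which $S$ serves poorly yields a violated set.

**Lemma 4.1:** *Let $\gamma=2\mu^2+2\mu-1$, and let $d$ be a single-sink scenario. Given $X\subseteq V-S$ with $d(X)>\gamma\kappa(X)$, a violated set can be found in polynomial time.*

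**Proof.** Let $z$ be the sink and put $q=d(z)$. Then $z\in X\subseteq N$ and $q>\gamma\kappa(X)$. Let $s$ be the first vertex in the order $\prec$ with $z\in I_s$. It exists because $z\in I_z$. We show that $X$ or $I_s$ is violated.

Let $z\in Y\subseteq N$, and suppose that $\delta=(q-\kappa(Y))/(2\mu)$ is positive. Then $h(Y)\ge2\mu\delta$. Consider $v\in Y_{\prec s}$, so that $z\notin I_v$. Removing $I_v$ from a set that attains $h(Y)$ keeps its demand, and increases its cut capacity by at most $\kappa(I_v)$. Hence $g_Y(v)\le\kappa(I_v)\le2\mu a_v$ by (3.6). Using $g_Y(v)\le h(Y)$ for the other vertices, we get

$$\sigma(Y)\le x(Y_{\succeq s})+\frac{b(Y_{\prec s})}{\delta}.\tag{4.1}$$

*Case 1: $a_s>\kappa(X)$.* Take $Y=X$. Since $\gamma\ge1+2\mu$, we have $\delta>\kappa(X)$. By (4.1), (3.4) and (3.5),

$$\sigma(X)\le\frac{b(X)}{\min(a_s,\delta)}\le\frac{\kappa(X)}{\min(a_s,\delta)}<1.$$

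*Case 2: $a_s\le\kappa(X)$.* Then $q>\gamma a_s$. Take $Y=I_s$, and put $p=x(Y_{\succeq s})$. By (3.7), we have $p<1$, and $t=b(Y_{\prec s})/(1-p)$ satisfies $0\le t<\mu a_s$. Therefore

$$b(Y)\ge pa_s+(1-p)t\ge t/\mu .$$

By (3.6), $\kappa(Y)\le2\mu a_s-t/\mu$. It follows that

$$q-\kappa(Y)>(2\mu^2-1)a_s+\frac t\mu\ge2\mu t.$$

Thus $\delta>t\ge0$, and (4.1) gives $\sigma(Y)\le p+(1-p)t/\delta<1$. □

**Theorem 4.2:** *Let $0<\varepsilon\le1$. For any instance of* SOURCE LOCATION *in an undirected network with integer data, one can find a set $S$ with*

$$c(S)\le\mathrm{OPT},\qquad\lambda(S,v)\ge\frac{q(v)}{3+\varepsilon}\quad(v\in V),$$

*in time polynomial in the input size and $1/\varepsilon$.*

**Proof.** Take $k=\lceil8/\varepsilon\rceil$, so that $\gamma=3+6/k+2/k^2\le3+\varepsilon$. Given $x$, run ROUND and test (1.1) for each scenario. If a test fails, apply Lemma 4.1. This is a procedure as in Lemma 2.2, with $\alpha=1$. □

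## 5. The Case of Arbitrary Scenarios

The proof of Lemma 4.1 used sets $I_v$ that carry no demand. In an arbitrary scenario they may all carry demand. We control it by passing to a minimal set on which $f$ is large compared with $b$. In this section $\mu=1.01$.

For disjoint sets $A$ and $A'$, let $\kappa(A,A')$ be the capacity of the edges between them. Then

$$f(A\cup A')=f(A)+f(A')+2\kappa(A,A').\tag{5.1}$$

**Lemma 5.1:** *Let $\rho>0$ be rational, and let $J\subseteq N$ satisfy $f(J)>\rho\,b(J)$. One can find in polynomial time a set $Y\subseteq J$ with $h(Y)>\rho\,b(Y)$ such that every $v\in Y$ with $Y\not\subseteq I_v$ satisfies*

$$g_Y(v)\le4\mu a_v+(\rho-2)\,b(I_v\cap Y).\tag{5.2}$$

**Proof.** Let $Y$ be an inclusion-minimal subset of $J$ with $f(Y)>\rho\,b(Y)$. To find it, scan the vertices of $J$, and drop a vertex whenever the remaining set still has a subset with this property. Each test is a minimum cut computation.

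Every proper subset $A$ of $Y$ has $f(A)\le\rho\,b(A)<f(Y)$. Hence $h(Y)=f(Y)$. If $v\in Y$ and $Y\not\subseteq I_v$, then $A=I_v\cap Y$ is a proper subset of $Y$ that contains $v$. By (5.1),

$$g_Y(v)\le f(Y)-f(Y-A)=f(A)+2\kappa(A,Y-A)\le\rho\,b(A)+2\kappa(I_v).$$

Finally, $\kappa(I_v)\le2\mu a_v-b(A)$ by (3.6). □

### 5.1. Congestion 13

To use (5.2) without increasing the cost, we need $b(I_v\cap Y)$ to be well below $a_v$. We first partition the poorly served set so that this holds for all vertices not controlled by (3.7).

**Lemma 5.2:** *Given a scenario $d$ and a set $X\subseteq V-S$ with $d(X)>13\kappa(X)$, a violated set can be found in polynomial time.*

**Proof.** Start with $R=X$, and call $v\in R$ *heavy* if $b(I_v\cap R)>\frac47\mu a_v$. While a heavy vertex exists, take the first one $s$ in the order $\prec$, make $J=I_s\cap R$ a part with *center* $s$, and remove $J$ from $R$. What remains at the end, if anything, is one more part, which has no center.

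For a part $J$ with center $s$, (3.6) gives

$$\kappa(I_s)\le2\mu a_s-b(J)\le\tfrac52\,b(J).$$

An edge between two parts leaves $I_s$, where $s$ is the center of the earlier part. So the edges between parts have total capacity at most $\frac52b(X)$. By (3.5), $f(X)>12\kappa(X)\ge12\,b(X)$. Hence (5.1) yields

$$\sum_Jf(J)\ge f(X)-5\,b(X)>7\,b(X)=7\sum_Jb(J).$$

Choose a part $J$ with $f(J)>7\,b(J)$, and let $Y\subseteq J$ be given by Lemma 5.1 with $\rho=7$. We show that $Y$ is violated. We have $h(Y)>0$. If $b(Y)=0$, then $x(Y)=0$ and $\sigma(Y)=0$. So assume $b(Y)>0$.

Let $v\in Y$ be a vertex that was not heavy when $J$ was formed. Then $b(I_v\cap Y)\le\frac47\mu a_v$. We claim that

$$\frac{g_Y(v)}{h(Y)}\le\frac{a_v}{\mu\,b(Y)}.\tag{5.3}$$

If $Y\subseteq I_v$, then $\mu\,b(Y)\le\frac47\mu^2a_v\le a_v$, so the right side is at least 1. Otherwise (5.2) and $\mu^2\le49/48$ give

$$g_Y(v)\le\tfrac{48}7\,\mu a_v\le7a_v/\mu,$$

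and (5.3) follows from $h(Y)>7\,b(Y)$.

If $J$ has no center, then (5.3) holds for all $v\in Y$, and $\sigma(Y)\le1/\mu<1$. If $J$ has center $s$, then (5.3) holds on $Y_{\prec s}$, because $s$ was the first heavy vertex. Thus

$$\sigma(Y)\le x(Y_{\succeq s})+\frac{b(Y_{\prec s})}{\mu\,b(Y)}.$$

When $b(Y)\ge a_s$, this is less than 1 by (3.7), since $Y\subseteq I_s$. When $b(Y)<a_s$, (3.4) bounds it by $b(Y)/\min(a_s,\mu\,b(Y))<1$. □

We run ROUND, test each scenario with $\gamma=13$, and apply Lemma 5.2 if a test fails. Lemma 2.2 then gives the main result.

**Theorem 5.3:** *For an undirected network with integer data and any explicit list $\mathcal D$ of scenarios, one can find in polynomial time a set $S$ with $c(S)\le\mathrm{OPT}$ that serves every $d\in\mathcal D$ with congestion 13.*

Since ROUND does not read the scenarios, the result also has a form that mentions neither a list nor costs.

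**Corollary 5.4:** *Let $G$ be connected, and let $x\in[0,1]^V$ be rational with $x(V)\ge1$. There is a random set $S$ with $\Pr[v\in S]\le x_v$ for all $v$ that always serves, with congestion 13, every scenario for which $x$ satisfies* (2.1).

**Proof.** Let $Q$ be the convex hull of the characteristic vectors of the sets that serve all these scenarios with congestion 13. Suppose that $x\notin Q+\mathbf R_+^V$. Then some nonnegative integer vector $c$ has $c\cdot x<c(S)$ for all such sets $S$. By Lemmas 3.3 and 5.2, the output of ROUND for these costs contradicts this. So $x$ dominates a point of $Q$. □

### 5.2. Congestion Close to One

If the fractional solution is scaled up before rounding, the partition is not needed.

**Theorem 5.5:** *Let $0<\varepsilon\le2$ be rational. In the setting of Theorem 5.3, one can find in polynomial time a set $S$ with $c(S)\le(4.1/\varepsilon)\,\mathrm{OPT}$ that serves every $d\in\mathcal D$ with congestion $1+\varepsilon$.*

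**Proof.** Put $\alpha=4.1/\varepsilon>1$. Given $x$, run ROUND on the vector with entries $\min(1,\alpha x_v)$. Then $c(S)\le\alpha\,c\cdot x$, and $b_v=\alpha x_va_v$ for all $v\in N$.

Suppose that $d(X)>(1+\varepsilon)\kappa(X)$ for some $d\in\mathcal D$ and $X\subseteq V-S$. By (3.5), $f(X)>\varepsilon\,b(X)$. Let $Y\subseteq X$ be given by Lemma 5.1 with $\rho=\varepsilon$. We show that $Y$ is violated by the original vector $x$. This is clear if $b(Y)=0$, so let $b(Y)>0$.

Every $v\in Y$ satisfies

$$\frac{g_Y(v)}{h(Y)}\le\frac{4\mu a_v}{\varepsilon\,b(Y)}.$$

If $Y\not\subseteq I_v$, this follows from (5.2), $\varepsilon\le2$ and $h(Y)>\varepsilon\,b(Y)$. If $Y\subseteq I_v$, then $b(Y)\le2\mu a_v$ by (3.6), so the right side is at least 1. Multiplying by $x_v$ and summing gives $\sigma(Y)\le4\mu/(\varepsilon\alpha)=4.04/4.1<1$. Now apply Lemma 2.2. □

## 6. NP-hardness and Integrality Gaps

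At cost at most OPT, the congestion cannot be brought arbitrarily close to 1 unless P = NP.

**Theorem 6.1:** *(i) It is NP-hard to find a set of cost at most* OPT *with congestion less than $3/2$, even for one scenario with unit costs and capacities.*

*(ii) For some $\gamma_0>1$, it is NP-hard to find a set of cost at most* OPT *with congestion $\gamma_0$ for* SOURCE LOCATION.

**Proof.** (i) Vertex cover is NP-hard in connected graphs of maximum degree 3 [7]. Give such a graph unit costs and capacities, and let $d(v)$ be the degree of $v$. Every vertex cover serves $d$. If $S$ misses both ends of an edge, these ends form a set $X$ with $d(X)\le6$ and $\kappa(X)=d(X)-2$. This forces congestion at least $3/2$. The required set is therefore a minimum vertex cover.

(ii) For some $0<\eta<1$, it is NP-hard to approximate vertex cover in cubic graphs within a factor $1+\eta$ [1]. Let $H$ be a cubic graph with $p$ vertices and vertex cover number $\tau\ge p/2$. Give it unit costs, unit capacities and zero demands. Add a vertex $z$ of cost $p+1$ and demand $3p$, joined to every vertex of $H$ with capacity 3.

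If $Y\subseteq V(H)$ spans $\ell$ edges, then $\kappa(Y\cup\{z\})=3p-2\ell$. So a set $S\subseteq V(H)$ that leaves $\ell$ edges of $H$ uncovered has $\lambda(S,z)=3p-2\ell$, and $\mathrm{OPT}=\tau$. Suppose that $c(S)\le\tau$ and $\lambda(S,z)\ge(1-\eta/3)\,3p$. Then $z\notin S$, and at most $\eta p/2\le\eta\tau$ edges are uncovered. Adding one end of each gives a vertex cover of size at most $(1+\eta)\tau$. Take $\gamma_0=1/(1-\eta/3)$. □

The next result limits all algorithms whose cost is measured against the relaxation (2.1). For them, the constant 3 in Theorem 4.2 cannot go below 2, and the order $1/\varepsilon$ in Theorem 5.5 is optimal.

**Theorem 6.2:** *(i) For every $1\le\gamma<2$, there are an instance of* SOURCE LOCATION *and a solution $x$ of* (2.1) *such that no set of cost at most $c\cdot x$ has congestion $\gamma$.*

*(ii) For every $0<\varepsilon<1/2$, there are an instance of* (1.2) *and a solution $x$ of* (2.1) *for all its scenarios such that every set with congestion $1+\varepsilon$ costs at least $c\cdot x/(4\varepsilon)>0$.*

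**Proof.** (i) Choose a rational $q$ with $\gamma<q<2$, and an integer $p$ with $(p-1)q\ge p$. Take a star with $p$ leaves of unit cost and edges of unit capacity. Its center has demand $q$ and cost 2. Capacities and demand can be scaled to integers.

Put $x_v=q/p$ on the leaves and 0 on the center. Only $V$ and the sets obtained from $V$ by removing one leaf have $h>0$. Their inequalities ask for total weight at least $q$ on all the leaves and at least 1 on any $p-1$ leaves, and these hold. A set of cost at most $c\cdot x=q$ consists of at most one leaf, so it needs congestion at least $q$.

(ii) Put $r=\lceil1/(2\varepsilon)\rceil-1\ge1$. Take a set $L$ of $2r$ vertices of unit cost, a vertex $t$ of cost 0, and a vertex $z$ of cost $2r$. Join each vertex of $L$ to both $t$ and $z$ with unit capacity. For each $r$-subset $A\subseteq L$, let the scenario $d_A$ be 1 on $A$, $r+1$ at $z$, and 0 elsewhere.

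For any $v\in A$, the set $\{t,v\}$ serves $d_A$. Indeed, $t$ supplies $A-v$ directly and sends $r$ units to $z$ through $L-A$, while $v$ sends one more unit to $z$. Let $x$ be 1 at $t$, $1/r$ on $L$, and 0 at $z$. For each $A$, it dominates the average of the characteristic vectors of these $r$ sets. Hence $x$ satisfies (2.1), and $c\cdot x=2$.

On the other hand, $A\cup\{z\}$ has cut capacity $2r$ and demand $2r+1$ in $d_A$. Since $\varepsilon<1/(2r)$, a set with congestion $1+\varepsilon$ must meet $A\cup\{z\}$ for every $A$. It therefore contains $z$ or at least $r+1$ vertices of $L$. Its cost is at least $r+1\ge1/(2\varepsilon)$. □

## 7. Conclusion

With suitably chosen levels, greedy deletion rounds a fractional source set in an undirected network without increasing its cost. The rounded set serves, with constant congestion, every scenario that the fractional one serves. For arbitrary costs, this gives polynomial-time algorithms of cost at most OPT, with congestion $3+\varepsilon$ for SOURCE LOCATION and 13 for any explicit list of scenarios. It also gives congestion $1+\varepsilon$ at cost $O(1/\varepsilon)\cdot\mathrm{OPT}$, which is the best order that the relaxation allows. We have not determined the best congestion constants. For SOURCE LOCATION, the best one relative to the relaxation lies between 2 and 3.
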